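# How Large Is the Gap Between Target Networks and Functional Regularization? Matching Bounds for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Temporal Difference (TD) learning can diverge, and regularizing it toward lagging parameters changes the set of features on which it does. Piché et al. drew these sets for Target Networks (TN) and Functional Regularization (FR) on a two-state problem with one feature. We bound their size on every finite problem, for expected linear policy evaluation with $p$ independent Gaussian features.

Let $n$ be the effective number of sampled states, which in the absence of self-loops is the reciprocal of the largest sampling probability. Put $s=\min(n/p,\sqrt n)$. Outside a fraction $Ce^{-cs}$ of feature maps, TD(0), TN and FR all converge, for every update period, every regularization weight and every step size below an explicit bound. No coverage assumption is needed.

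This exponent is optimal up to a constant factor, even for the differences between the algorithms. For fixed discount and weight, large $s$ and long update periods, each of three events has worst-case probability $e^{-\Theta(s)}$: TN destabilizes TD, TN stabilizes TD, and FR destabilizes TD. For the last two we assume $p\ge2$.

## 1 Introduction

Target Networks (Mnih et al., 2013) compute bootstrap targets from a periodically copied parameter vector. Piché et al. (2023) interpret this as an implicit regularizer and propose Functional Regularization, a convex penalty with weight $\kappa$ toward the same copy. For linear value estimation they establish three facts:

- TN can diverge where TD(0) converges (their Theorem 3.1).
- FR converges where TD(0) does, if $\kappa$ is small enough and the period $T$ is large enough (their Proposition 3.2).
- With one feature and large $T$, TN cannot stabilize a divergent TD iteration. They expect this to remain unlikely with more features.

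Their main illustration is a disk whose angle is the direction of the feature vector, with the divergent directions colored red. The picture suggests a quantitative question. On a general problem, what fraction of feature maps can be red, and what fraction can change color when the regularizer changes? The answer shows how far the first fact can be strengthened and how far the hypotheses of the second can be removed.

We determine these worst-case fractions up to constants in the exponent. Gaussian feature matrices play the role of the uniform angle. The difficulty is that the usual certificates of stability are far from necessary here. When $\sqrt n\ll p\ll n$, the projected Bellman operator can have a very large norm on almost all feature maps. We show that it is stable nevertheless.

**Contributions:**

1. For Gaussian features on any chain with at least $n$ effective states, TD(0), TN and FR contract in one common norm with probability at least $1-Ce^{-cs}$. This holds for all $\kappa$ and $T$ at once, under an explicit step-size bound.
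   **Evidence:** Theorem 3.1, proved in Appendices A.2–A.4.
2. For large $s$ and fixed discount, the exponent is attained both by joint divergence and by TN destabilizing TD.
   **Evidence:** Theorem 3.3(a), proved in Appendix A.5.
3. With $p\ge2$ and fixed $\kappa>0$, it is also attained by TN stabilizing TD and by FR destabilizing TD. On this scale, the worst-case asymmetry found for one feature disappears.
   **Evidence:** Theorem 3.3(b), proved in Appendix A.5.

## 2 Background

**Preliminaries.** Fix a policy in a finite Markov decision process, and call its $N$ state-action pairs *states*. Let $P$ be its transition matrix and $\gamma\in[0,1)$ the discount. Let $D=\operatorname{diag}(d_i)$ be any positive sampling distribution. Define

$$\beta=\gamma\sum_i d_iP_{ii},\qquad n_{\rm eff}=\frac{1-\beta}{\max_i d_i}.$$

Without self-loops, $n_{\rm eff}=1/\max_i d_i$ for every discount. This quantity does not compare $D$ with the stationary distribution. States that the policy visits constantly may have arbitrarily small sampling probability.

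We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho$ for the spectral radius. A matrix is *positive stable* if all its eigenvalues have positive real part. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Linear Function Approximation.** For features $\Phi\in\mathbb R^{N\times p}$ and a reward vector $r$, let

$$G=\Phi^\top D\Phi,\qquad B=\gamma\Phi^\top DP\Phi,\qquad A=G-B.$$

The three algorithms perform the expected update

$$w\leftarrow w-\eta\big[Aw-\Phi^\top Dr+H(w-\bar w)\big]$$

and set $\bar w\leftarrow w$ every $T$ steps. TD(0) has $H=0$, TN has $H=B$, and FR has $H=\kappa G$. If $A$ is invertible, one period multiplies the error relative to the TD fixed point by

$$M_T=I-S_TA,\qquad S_T=\eta\sum_{j<T}\big(I-\eta(A+H)\big)^j. \tag{1}$$

**Convergence domains.** Like Piché et al., we compare the algorithms at small $\eta$ and large $T$. The *domain* of an algorithm is the set of $\Phi$ for which $A+H$ is positive stable and $M_\infty=I-(A+H)^{-1}A$ has spectral radius below one. We write $\mathcal D_{\rm TD}$, $\mathcal D_{\rm TN}$ and $\mathcal D_{\rm FR}(\kappa)$. Thus $\mathcal D_{\rm TD}$ requires that $A$ be positive stable, and $\mathcal D_{\rm TN}$ requires that $G\succ0$ and $\rho(G^{-1}B)<1$.

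**Measuring a set of features.** The entries of $\Phi$ are independent $\mathcal N(0,1)$ variables, drawn once after $P$ and $D$ are fixed. The domains are invariant under scaling $\Phi$. For $N=2$ and $p=1$, probability is therefore the angular measure on the disks of Piché et al. Throughout,

$$s=\min(n/p,\sqrt n).$$

## 3 The Size of the Divergence Regions

### 3.1 Stability for all but exponentially few features

**Theorem 3.1 (Simultaneous convergence).** *Let $P,D,\gamma$ satisfy $n_{\rm eff}\ge n$, and let $p\ge1$. With probability at least $1-Ce^{-cs}$, the matrix $A$ is invertible and there is a norm $\|\cdot\|_*$ on $\mathbb R^p$ in which*

$$\|M_T\|_*\le1-\frac\theta2,\qquad \theta=\frac{1-\beta}{\mu}\big(1-(1-\eta\mu)^T\big),$$

*simultaneously for all $T\ge1$ and for*

- *TN with any $0<\eta\le1$, where $\mu=1$;*
- *FR with any $\kappa\ge0$ and $0<\eta\le1/(1+\kappa)$, where $\mu=1-\beta+\kappa$.*

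*The case $\kappa=0$ is TD(0). On the same event, $\Phi$ belongs to $\mathcal D_{\rm TD}$, to $\mathcal D_{\rm TN}$ and to every $\mathcal D_{\rm FR}(\kappa)$.*

*Proof.* See Appendix A.4. ∎

Outside the exceptional set, this removes all three hypotheses of Proposition 3.2 of Piché et al.: convergence of TD(0), small $\kappa$ and large $T$. The factor $1-\theta$ is the rate in the ideal case $G=I$, $A=(1-\beta)I$. Since the norm is shared, the contraction also holds when the algorithm or its hyperparameters change between periods.

### 3.2 Understanding the source of stability

The means of $G$ and $A/(1-\beta)$ are both $I$. Their fluctuations are

$$Y_1=G-I,\qquad Y_2=\frac{A}{1-\beta}-I.$$

The norm of $Y_2$ can be of order $p/\sqrt n$. Long products of the fluctuations are nevertheless small.

**Proposition 3.2 (Decay of all products).** *If $n_{\rm eff}\ge n$, then with probability at least $1-Ce^{-cs}$,*

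$$\|Y_{a_1}\cdots Y_{a_\ell}\|\le\sqrt p\;5^{-\ell}\qquad\text{for all }\ell\ge1\text{ and }a_1,\dots,a_\ell\in\{1,2\}.$$

*Proof.* See Appendices A.2 and A.3. ∎

The failure probability has no dimensional prefactor. The bound is therefore informative even when $n/p$ is only a large constant. To obtain it, we grow $\Phi$ as a Brownian motion and keep every product below its own moving barrier.

### 3.3 Optimality of the exponent

**Theorem 3.3 (Every gap attains the exponent).** *There is an absolute $s_0$ with the following property. Let $\gamma\in(0,1)$ and $\kappa>0$. Let $n$ be even, and suppose that $s\ge s_0$.*

*(a) There is an irreducible chain on $n+1$ states, with a sampling distribution having $n_{\rm eff}\ge n$, such that*

$$\Pr[\Phi\text{ lies in none of the domains}]\ge e^{-Cs/\gamma^2},\qquad \Pr[\mathcal D_{\rm TD}\setminus\mathcal D_{\rm TN}]\ge e^{-Cs/\gamma^2}.$$

*(b) If $p\ge2$, there is such an instance on $n+2$ states with*

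$$\Pr[\mathcal D_{\rm TN}\setminus\mathcal D_{\rm TD}]\ge e^{-Cs/\gamma^2},\qquad \Pr[\mathcal D_{\rm TD}\setminus\mathcal D_{\rm FR}(\kappa)]\ge\min(1,\kappa)^8e^{-Cs/\gamma^2}.$$

*Proof.* See Appendix A.5. ∎

All four events lie in the exceptional set of Theorem 3.1, which gives the following.

**Corollary 3.4.** *Fix $\gamma\in(0,1)$ and $\kappa>0$. For even $n$ and sufficiently large $s$, the supremum of each of the four probabilities over instances with $n_{\rm eff}\ge n$ is $\exp(-\Theta(\min(n/p,\sqrt n)))$. The events in (b) are taken with $p\ge2$.*

The restriction $p\ge2$ is necessary for $\mathcal D_{\rm TN}\setminus\mathcal D_{\rm TD}$, which Piché et al. show is empty when $p=1$.

## 4 Examples

### 4.1 Set-Up

The *hub chain* is a variant of the star of Baird (1995). It has $n$ sources, divided into $k\in\{1,2\}$ equal groups, and $k$ hubs. Each source moves to the hub of its group. Each hub moves to a uniformly chosen source.

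Sources have sampling probability $(1-\xi)/n$ and hubs have probability $\xi/k$. There are no self-loops, so $n_{\rm eff}\ge n$ for small $\xi>0$.

### 4.2 Results

**Large norm, small spectrum.** Take $k=1$ and let $\xi\to0$. Then $B=\gamma u\psi^\top$, where $u$ is the average source feature and $\psi$ is the hub feature. Suppose that $\gamma>0$ is fixed and $\sqrt n\ll p\ll n$. With probability tending to one, $G$ is close to $I$ and

$$\|B\|=(1+o(1))\,\gamma p/\sqrt n\to\infty,\qquad u^\top\psi=o(1).$$

Hence $A+A^\top$ is indefinite and $\|G^{-1/2}BG^{-1/2}\|\to\infty$. Neither positive definiteness of $A$ nor contraction in the $D$-norm can prove convergence, while Theorem 3.1 does.

**Where the exponent comes from.** Informally, divergence requires $|u^\top\psi|$ to be of order one. Here $u^\top\psi$ is $n^{-1/2}$ times the inner product of two standard Gaussian vectors. Its Gaussian tail costs $e^{-\Theta(n/p)}$, and its exponential tail costs $e^{-\Theta(\sqrt n)}$. The cheaper route determines $s$.

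**Why a second hub helps.** Two hubs allow $G^{-1}B$ to have a pair of complex eigenvalues near $1$. TN and FR respond to their distance from a circle. TD also responds to the anisotropy of $G$. We use this difference to make the algorithms disagree in either direction.

## 5 Related work

On-policy convergence of linear TD is due to Tsitsiklis and Van Roy (1997). Kolter (2011) gives an off-policy condition that amounts to non-expansion in the $D$-norm on the feature span. It fails on the example of Section 4.2. Ghosh and Bellemare (2020) design stable representations from the transition structure, whereas our features are chosen without knowledge of it.

Perdomo et al. (2023) characterize fitted Q-iteration through $\rho(G^{-1}B)$. Wu et al. (2025) write target-network updates in the preconditioned form (1) and show that the TD and fitted-iteration domains are not nested. Fellows et al. (2023) give sufficient conditions for TN to stabilize TD. Lee (2026) certifies target updates through joint spectral radii. These results concern a given feature map. We bound how many feature maps pass or fail such criteria.

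The closest work on random features is Thomas (2022), who studies the limiting spectrum of off-policy TD for a particular model of the transitions. Brellmann et al. (2024) analyze on-policy LSTD with random features under a positive definiteness assumption. We know of no earlier bound on the probability of divergence that is uniform over chains, covers lagging regularizers and has a matching lower bound.

Controlling a random matrix along a Brownian path with stopping times is an established technique (von Soosten and Warzel, 2019). Our barriers follow the classical method of majorants. The norm in Appendix A.4 is the construction of Rota and Strang (1960).

## 6 Limitations

1. We treat expected updates for linear policy evaluation with independent Gaussian features. Sampled updates, control and learned features are not covered.
2. The exponents match only up to constants, and the constant $c$ from our proof is very small. The bounds give no numerical information on small problems such as the two-state disk.
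3. The lower bounds concern the large-$T$ domains, and we do not determine their optimal dependence on $\gamma$ or $\kappa$.
4. We prove convergence to the TD fixed point and make no claim about its accuracy.

## 7 Conclusion

For Gaussian features and a sampling distribution spread over many states per feature, TD(0), TN and FR converge together outside an exponentially small set, however off-policy the data are. Hub chains show that the exponent $\min(n/p,\sqrt n)$ cannot be improved beyond a constant factor. With at least two features, the same exponent governs the worst-case probability that a Target Network helps and the worst-case probability that it harms.

## A Proofs

### A.1 Supporting facts

The first three facts are in Vershynin (2018), and the fourth is due to Anderson (1955).

- **(F1)** For a standard Gaussian vector $x$, a square matrix $Q$ and $t\ge1$, we have $\Pr[|x^\top Qx-\operatorname{tr}Q|>Ct\|Q\|_F]\le2e^{-t}$.
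- **(F2)** The unit sphere of $\mathbb R^p$ contains a set of at most $9^p$ points over which $\|Y\|\le2\max_{x,y}x^\top Yy$ for every $Y$.
- **(F3)** If $X$ is an $m\times p$ standard Gaussian matrix with $m\ge p$, then $\|X^\top X/m-I\|\le C\sqrt{p/m}$ with probability at least $0.9$.
- **(F4)** Translating a centered Gaussian vector does not increase its probability of lying in a centered ball.
- **(F5)** A real Gaussian variable with second moment at least $\sigma^2$ exceeds $c\sigma$ in absolute value with probability at least $0.9$.

For (F5), either the standard deviation is at least $\sigma/4$ or the mean has modulus at least $0.96\sigma$. In both cases the density on $[-\sigma/2,\sigma/2]$ is at most $C/\sigma$.

### A.2 A bound on all Gaussian products

In this subsection, for a matrix $M$ of any shape, put $|M|=\|M\|_F/\sqrt p$. Also put $h_\ell=(\ell+1)^{-2}$.

**Lemma A.1.** *There is an absolute $q_0\ge1$ such that the following holds for $q_0\le q\le p$. Let $\Gamma_1,\Gamma_2$ be real square matrices of the same size, with trace zero, satisfying*

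$$|\Gamma_{a_1}\cdots\Gamma_{a_\ell}|\le\frac{h_\ell}{2\sqrt q}\qquad\text{for all products with }\ell\ge1.$$

*Let $Z$ have $p$ columns and independent $\mathcal N(0,1/p)$ entries. With probability at least $1-e^{-q/4}$, every product of $\ell$ factors $Z^\top\Gamma_aZ$, for every $\ell$, has operator norm at most $\sqrt p\,8000^\ell$.*

#### Part 1: Words and barriers

Let the entries of $Z_t$, $0\le t\le1$, be independent Brownian motions of variance $t/p$. A *word* is either $I_p$ or a formal product

$$(Z^\top)^{e_0}\,\Gamma_{a_1}(ZZ^\top)^{e_1}\Gamma_{a_2}\cdots(ZZ^\top)^{e_{m-1}}\Gamma_{a_m}\,Z^{e_m},\qquad e_i\in\{0,1\}.$$

Its *degree* is its number of factors $\Gamma_1,\Gamma_2,Z,Z^\top$, and $I_p$ has degree zero. There are at most $4^\ell$ words of degree $\ell$. A *site* is an occurrence of $Z$ or $Z^\top$. Deleting one or two sites cuts a word into words, where an empty piece is $I_p$.

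Set $a=q^{-1/2}$ and $g=1+399t$. Define the barriers

$$b_0=1,\qquad b_\ell=a\,g^{\ell/2}h_\ell\quad(\ell\ge1).$$

Since $a\le1$, we have $b_ib_j\le b_{i+j}$. For $i+j=\ell-1$, we have $h_ih_j=h_\ell\big(\frac1{i+1}+\frac1{j+1}\big)^2$. Using $4\sum_{i\ge1}i^{-2}<7$, and then applying the resulting bound twice,

$$\sum_{i+j=\ell-1}h_ih_j\le7h_\ell,\qquad\sum_{i+k+j=\ell-2}h_ih_kh_j\le49h_\ell. \tag{2}$$

Fix $\ell_{\max}$. Let $\tau$ be the first time that a word $M$ of some degree $1\le\ell\le\ell_{\max}$ reaches $|M|=b_\ell$. Initially $|M|\le b_\ell/2$ for all these words. Words without sites are constant and never reach their barriers.

Fix a word $M$ of degree $\ell\le\ell_{\max}$ with at least one site, so that $\ell\ge2$. The estimates below hold before $\tau$.

#### Part 2: The martingale term

By Itô's formula, the martingale part of $dM$ is the sum of $L\,(dx)\,R$ over the decompositions $M=LxR$ at a site $x$.

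One site contributes $|L|^2|R|^2$ to the Itô correction of $|M|^2$. By Minkowski's inequality and (2), the whole correction is at most

$$\Big(\sum_{\rm sites}|L||R|\Big)^2\le49\,b_\ell^2/g. \tag{3}$$

One site contributes a martingale of volatility

$$2p^{-3/2}\|L^\top MR^\top\|_F\le2|M|\,\|L\|\,\|R\|/p$$

to $|M|^2$. Every word of degree $i\le\ell_{\max}$ has operator norm at most $\sqrt p\,a\,g^{i/2}h_i$. For $i=0$ this uses $q\le p$. Summing with (2), the volatility of $|M|^2$ is at most

$$14\,a\,b_\ell^2/\sqrt g. \tag{4}$$

#### Part 3: The drift

The drift of $M$ is a sum over pairs of sites $M=LxKyR$. Such pairs exist only for $\ell\ge3$. We use

$$dZ\,K\,dZ=\tfrac1pK^\top dt,\quad dZ^\top K\,dZ^\top=\tfrac1pK^\top dt,\quad dZ\,K\,dZ^\top=\tfrac{\operatorname{tr}K}{p}I\,dt,\quad dZ^\top K\,dZ=\tfrac{\operatorname{tr}K}{p}I\,dt.$$

If $x=y$, the contribution satisfies $|LK^\top R|/p\le|L||K||R|$. By (2), these contributions total at most $49b_\ell/g$.

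If $x\ne y$, the contribution is $(\operatorname{tr}K/p)LR$. Let $k$ be the degree of $K$. Then $LR$ is a word of degree $\ell-2-k$. We claim that $|\operatorname{tr}K|/p\le b_k$.

- If $(x,y)=(Z,Z^\top)$, then $K$ is $p\times p$, so $|\operatorname{tr}K|/p\le|K|\le b_k$.
- If $(x,y)=(Z^\top,Z)$ and $k=1$, the trace is zero.
- If $(x,y)=(Z^\top,Z)$ and $k\ge2$, split $K=K_1K_2$ into two nonempty words, with $K_1$ of the form $\Gamma_{a_i}$ or $\Gamma_{a_i}Z$. Then $|\operatorname{tr}K|/p\le|K_1||K_2|\le b_k$.

There are at most $\ell$ pairs for each $k$. By (2) and $h_{\ell-1}\le2h_\ell$, these contributions total at most

$$\ell\sum_kb_kb_{\ell-2-k}\le14\,\ell\,b_\ell/g.$$

The drift of $M$ therefore has $|\cdot|$-norm at most $31\,\ell\,b_\ell/g$.

#### All together

Let $F=|M|^2/b_\ell^2$, so that $F\le1$ before $\tau$. By (3) and Part 3, the drift of $F$ is at most

$$\frac{62\ell+49-399\ell F}{g}\le\frac\ell g(87-399F).$$

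By (4), its volatility is at most $14a/\sqrt g$. Since $qa^2=1$, the drift of $e^{q\ell F}$ is at most

$$q\ell\,e^{q\ell F}\,\frac\ell g\,(185-399F).$$

This is negative when $F\ge1/2$, and it is at most $185q\ell^2e^{q\ell/2}$ otherwise. Stopping at $\tau\wedge1$ and using $F_0\le1/4$ gives

$$\Pr[F_{\tau\wedge1}=1]\le e^{-q\ell}\big(e^{q\ell/4}+185q\ell^2e^{q\ell/2}\big)\le186q\ell^2e^{-q\ell/2}.$$

Summing over words,

$$\Pr[\tau\le1]\le\sum_{\ell\ge1}4^\ell\,186q\ell^2e^{-q\ell/2}\le e^{-q/4}$$

for $q\ge q_0$. This bound does not depend on $\ell_{\max}$, which we now send to infinity. Finally, a product of $\ell$ factors $Z^\top\Gamma_aZ$ is a word of degree $3\ell$, and $b_{3\ell}\le400^{3\ell/2}=8000^\ell$ at $t=1$. ∎

### A.3 Proof of Proposition 3.2

Let $W_1=D$ and $W_2=D(I-\gamma P)/(1-\beta)$. Both have trace one, and $Y_a=\Phi^\top W_a\Phi-I$.

Row $i$ of $W_2$ has absolute sum at most $2d_i(1-\gamma P_{ii})/(1-\beta)$. Hence each $W_a$ has absolute row sums at most $\delta=2/n$, and these row sums add up to at most $2$. In particular, $\|W_a\|_F^2\le2\delta$.

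Put $q=c_1s$ for a small absolute constant $c_1$. We may assume $q\ge q_0$, since otherwise the proposition holds by enlarging $C$.

**The case $p<q$.** For unit vectors $x,y$, the variable $x^\top Y_ay$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $\|W_a\|_F$. Apply (F1) with $t=6q$, together with (F2). Except with probability $4\cdot81^pe^{-6q}\le4e^{-q}$, both matrices satisfy

$$\|Y_a\|\le Cq/\sqrt n\le Cc_1\le1/5.$$

**The case $p\ge q$.** For an integer $m\ge n$, define the traceless matrices $\widetilde W_a=W_a\oplus(-I_m/m)$. Their absolute row sums are at most $\delta$ and add up to at most $3$.

In a product of $\ell$ such matrices, the absolute sum of each row is at most $\delta^{\ell-1}$ times that of the same row of the first factor. The product therefore has squared Frobenius norm at most $3\delta^{2\ell-1}$.

Set $\omega=40000$ and $\Gamma_a=\omega p\widetilde W_a$. For small $c_1$, we have $3\omega^2p\delta\le1/(64q)$ and $\omega p\delta\le1/4$. Consequently,

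$$\frac1p\|\Gamma_{a_1}\cdots\Gamma_{a_\ell}\|_F^2\le3\omega^2p\delta\,(\omega p\delta)^{2\ell-2}\le\frac{16^{-\ell}}{4q}\le\frac{h_\ell^2}{4q}.$$

Let $\Phi_m'$ consist of the first $m$ rows of an independent infinite standard Gaussian array with $p$ columns. Form $Z$ by stacking $\Phi$ on $\Phi'_m$ and dividing by $\sqrt p$. As $m\to\infty$,

$$Z^\top\Gamma_aZ=\omega\big(\Phi^\top W_a\Phi-\Phi_m'^\top\Phi_m'/m\big)\to\omega Y_a\quad\text{almost surely.}$$

For each $m$, the conclusion of Lemma A.1 has probability at least $1-e^{-q/4}$. With at least that probability, it therefore holds for infinitely many $m$. Taking the limit in each product gives the bound $\sqrt p\,(8000/\omega)^\ell=\sqrt p\,5^{-\ell}$. ∎

### A.4 Proof of Theorem 3.1

On the event of Proposition 3.2, define

$$\|x\|_*=\sup_{\ell\ge0}\ \max_{a_1,\dots,a_\ell}5^\ell\|Y_{a_1}\cdots Y_{a_\ell}x\|.$$

This is a norm, and $\|Y_a\|_*\le1/5$. In particular, $A=(1-\beta)(I+Y_2)$ is invertible.

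For each algorithm, $A+H=\mu(I+Y)$, where $Y$ is a convex combination of $Y_1$ and $Y_2$. Put $h=\eta\mu\le1$ and $\sigma=1-(1-h)^T$. Expanding $((1-h)I-hY)^j$ binomially gives

$$\|\mu S_T-\sigma I\|_*\le h\sum_{j<T}\Big[\big(1-\tfrac45h\big)^j-(1-h)^j\Big]\le\tfrac54\sigma-\sigma=\tfrac14\sigma.$$

Thus $S_TA=\theta(I+Y')(I+Y_2)$ with $\|Y'\|_*\le1/4$. Since $0<\theta\le1$,

$$\|M_T\|_*\le1-\theta+\theta\big(\tfrac54\cdot\tfrac65-1\big)=1-\theta/2.$$

The matrix $\mu(I+Y)$ is positive stable. Letting $T\to\infty$ gives $\|M_\infty\|_*\le1-(1-\beta)/(2\mu)<1$, which proves membership in the domains. ∎

### A.5 Proof of Theorem 3.3

We use the hub chain, with $k=1$ for (a) and $k=2$ for (b), and first set $\xi=0$. Let $X$ be the $n\times p$ matrix of source features. Then

$$G=X^\top X/n,\qquad B=U\Psi^\top.$$

Here column $u_j$ of $U$ is $1/n$ times the sum of the features in group $j$. Column $j$ of $\Psi$ is $\gamma$ times the feature of hub $j$, so $\Psi$ is independent of $X$. Put $V=G^{-1}U$, with columns $v_j$, and $E=I-G^{-1}$.

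#### Part 1: Conditioning the sources

We show that with probability at least $ce^{-Cs}$,

$$\|E\|\le C/\sqrt s,\qquad\frac csI\preceq V^\top V\preceq\frac CsI, \tag{5}$$

and, when $k=2$,

$$\operatorname{dist}(Ev_2,\mathbb Rv_2)\ge cs^{-3/2}. \tag{6}$$

The vectors $x_j=\sqrt{kn}\,u_j$ are independent standard Gaussians. An orthogonal change of rows gives

$$nG=\sum_jx_jx_j^\top+X_0^\top X_0,$$

where $X_0$ is an independent $(n-k)\times p$ standard Gaussian matrix.

Let $r_0=n/s=\max(p,\sqrt n)$. We require $\|x_j\|^2\in[r_0,2r_0]$ for each $j$. If $r_0=p$, this has probability at least $c$. Otherwise $r_0=s$. On this shell, the standard Gaussian density is then at least $e^{-s}$ times the density of $\mathcal N(0,(r_0/p)I)$, which gives the shell mass at least $c$.

When $k=2$, we also require $|\cos\angle(x_1,x_2)|\le1/2$. This is independent of the norms and has probability at least $c$. Under these requirements, the eigenvalues of $U^\top U$ lie in $[1/(4s),3/s]$.

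Condition on such $x_j$. By (F3) and $p/n\le1/s$, we have $\|G-I\|\le C/\sqrt s$ with probability at least $0.9$. This gives (5) for large $s_0$.

For (6), let $e=x_2/\|x_2\|$ and let $\Pi$ be the projection onto $e^\perp$. Given also $X_0e$, the vector $\Pi Ge$ is a translate of an isotropic Gaussian on $e^\perp$, with coordinate variance $\|X_0e\|^2/n^2$. With probability at least $0.9$, we have $\|X_0e\|^2\ge n/2$. By (F4), with probability at least $0.8$,

$$\|\Pi Ge\|\ge c\sqrt{p/n}\ge c/s.$$

On the intersection of these events,

$$\operatorname{dist}(Ev_2,\mathbb Rv_2)=\min_t\|G^{-2}(u_2-tGu_2)\|\ge c\,\|u_2\|\,\frac{\|\Pi Ge\|}{\|Ge\|}\ge cs^{-3/2}.$$

#### Part 2: Reduction to a $k\times k$ problem

Fix such an $X$. Define

$$\Lambda=\Psi^\top V,\qquad V^+=(V^\top V)^{-1}V^\top,\qquad\Psi_\perp=(I-VV^+)\Psi.$$

The matrices $\Lambda$ and $\Psi_\perp$ are independent. The rows of $\Lambda$ are independent with law $\mathcal N(0,\gamma^2V^\top V)$. By (5),

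$$\text{the density of }\Lambda\text{ is at least }ce^{-Cs/\gamma^2}\text{ on }\{\|\Lambda\|\le3\}. \tag{7}$$

For $j\ge1$, let

$$\Xi_j=\Psi^\top E^jV=\Lambda V^+E^jV+\Psi_\perp^\top E^jV.$$

The first term has norm at most $C\|\Lambda\|\|E\|^j$. The second has expected norm at most $C\|E\|^j/\sqrt s$. By Markov's inequality, with probability at least $0.9$ over $\Psi_\perp$,

$$\sum_{j\ge1}\|\Xi_j\|\le C/\sqrt s\le1/100\qquad\text{whenever }\|\Lambda\|\le3. \tag{8}$$

The nonzero eigenvalues of $G^{-1}B=V\Psi^\top$ are those of $\Lambda$. Also, $\det A=\det G\,\det(I-\Lambda)$.

For $\operatorname{Re}z\ge-1/2$, put $\zeta=z/(1+z)$, so that $|\zeta|\le1$. Then

$$(zI+G)^{-1}U=\frac1{1+z}\sum_{j\ge0}\zeta^jE^jV.$$

By the matrix determinant lemma, $-z$ is an eigenvalue of $A$ exactly when

$$\det\Big((1+z)I-\Lambda-\sum_{j\ge1}\zeta^j\Xi_j\Big)=0. \tag{9}$$

Thus $A$ is positive stable exactly when (9) has no root with $\operatorname{Re}z\ge0$.

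#### Part 3: One hub

If $\Lambda\in[2,3]$, then $\det A<0$. Whenever $A+H$ is positive stable, $\det(I-M_\infty)=\det A/\det(A+H)<0$, so $M_\infty$ has a real eigenvalue above one. Hence $\Phi$ lies in none of the domains.

If $\Lambda\in[-3,-2]$, then $\rho(G^{-1}B)\ge2$. By (8), any root of (9) would have $\operatorname{Re}z\le-2.99$. So there is no root with $\operatorname{Re}z\ge0$, and $A$ is positive stable.

By Part 1, (7) and (8), both events have probability at least $e^{-Cs/\gamma^2}$.

#### Part 4: Two hubs

Let $\Xi=V^+EV+\Psi_\perp^\top EV$ be the value of $\Xi_1$ at $\Lambda=I$. Decompose

$$Ev_2=m_1v_1+m_2v_2+v_\perp,$$

with $v_\perp$ orthogonal to $v_1$ and $v_2$. The entry $\Xi_{12}$ is Gaussian with mean $m_1$ and variance $\gamma^2\|v_\perp\|^2$. Since $\|v_1\|\le1$, (6) shows that its second moment is at least $c\gamma^2s^{-3}$. By (F5), with probability at least $0.8$ over $\Psi_\perp$, both (8) and

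$$|\Xi_{12}|\ge\alpha:=c\gamma s^{-3/2}$$

hold. Fix such a $\Psi_\perp$. Note that $\alpha\le\|\Xi\|\le1/100$.

**Choosing a rotation.** Let $J_b=\begin{pmatrix}0&b\\-1/b&0\end{pmatrix}$, which has eigenvalues $\pm i$. We have

$$\operatorname{tr}(\Xi J_2)-2\operatorname{tr}(\Xi J_1)=\tfrac32\Xi_{12}.$$

We can therefore choose $J\in\{\pm J_1,\pm J_2\}$ with $|\operatorname{tr}(\Xi J)|\ge\alpha/2$ and with either prescribed sign of $\operatorname{tr}(\Xi J)$. This choice does not depend on $\Lambda$.

For $\nu=\pm\alpha/10$ and $0<y\le c\alpha$, consider the ball of matrices

$$\Lambda=I+y(J+\nu I)+\Delta,\qquad\|\Delta\|_F\le y^2. \tag{10}$$

On this ball, $\|\Lambda-I\|\le3y$.

**The sign of $\operatorname{tr}(\Xi J)$ decides TD.** If $\operatorname{Re}z\ge0$, then $|\zeta|\le\min(1,|z|)$. A root of (9) in this half-plane thus satisfies $|z|\le3y+|z|/100$, so $|z|\le4y$.

Substitute $z=yt$ with $|t|\le4$. Then $\zeta=yt+O(y^2)$ and $\Xi_1=\Xi+O(y)$, with absolute constants. After division by $y^2$, the left side of (9) is analytic in $t$ and equals $f(t)+O(y)$, where

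$$f(t)=\det\big(t(I-\Xi)-J-\nu I\big).$$

The two roots of $f$ have sum and product

$$\frac{\operatorname{tr}(\Xi J)+\nu(2-\operatorname{tr}\Xi)}{\det(I-\Xi)}\qquad\text{and}\qquad\frac{1+\nu^2}{\det(I-\Xi)}.$$

They are therefore complex conjugates, with imaginary parts of modulus between $0.9$ and $1.1$. Their common real part has the sign of $\operatorname{tr}(\Xi J)$, and its modulus lies between $\alpha/10$ and $0.1$.

Outside the two disks of radius $\alpha/20$ around these roots, $|f|\ge c\alpha$. Take $y/\alpha$ below a small absolute constant. Then (9) has no root with $|t|\le4$ outside the disks, and Rouché's theorem gives one root in each disk.

Consequently, $A$ is positive stable if $\operatorname{tr}(\Xi J)<0$. It has an eigenvalue with negative real part if $\operatorname{tr}(\Xi J)>0$.

**The sign of $\nu$ decides TN and FR.** The matrix $J$ is diagonalized by a matrix of bounded condition number. The eigenvalues of $\Lambda$ are therefore

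$$\lambda=1+y(\nu\pm i)+O(y^2).$$

First take $\nu=-\alpha/10$, $\operatorname{tr}(\Xi J)>0$ and $y=c\alpha$. Then $|\lambda|^2=1+2y\nu+O(y^2)<1$. Hence $\Phi\in\mathcal D_{\rm TN}\setminus\mathcal D_{\rm TD}$.

Next take $\nu=\alpha/10$, $\operatorname{tr}(\Xi J)<0$ and $y=c\alpha\min(1,\kappa)$. Then $\Phi\in\mathcal D_{\rm TD}$.

The matrix $A+\kappa G$ is also positive stable. To see this, apply (9) with $\Psi/(1+\kappa)$ in place of $\Psi$. A root with $\operatorname{Re}z\ge0$ would satisfy

$$\max(\kappa,|z|)\le|\kappa+(1+\kappa)z|\le3y+|z|/100,$$

which is impossible for $y<\kappa/4$.

However, FR has $M_\infty=\kappa(\kappa I+G^{-1}A)^{-1}$, which has the eigenvalue $\kappa/(\kappa+1-\lambda)$. Since

$$|\kappa+1-\lambda|^2=\kappa^2-2\kappa y\big(\nu+O(y)\big)+O(y^2)<\kappa^2,$$

we obtain $\rho(M_\infty)>1$. Hence $\Phi\in\mathcal D_{\rm TD}\setminus\mathcal D_{\rm FR}(\kappa)$.

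#### All together

The ball (10) has volume $cy^8$. By Part 1 and (7), each two-hub event has probability at least $cy^8e^{-Cs/\gamma^2}$. The powers of $\gamma$ and $s$ in $y$ are absorbed by enlarging $C$. This gives the bounds in (b) at $\xi=0$.

In all four cases, we established $G\succ0$ and strict spectral inequalities. These are open conditions on $(G,B)$. For fixed $\Phi$, the pair $(G,B)$ is continuous in $\xi$. By Fatou's lemma, each event keeps at least half of its lower bound for all sufficiently small $\xi>0$. Enlarging $C$ once more completes the proof. ∎
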